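# SUBLINEAR REGRET WITH TIES CAN REQUIRE NEARLY QUADRATICALLY MANY MATROID QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semi-bandit learner that sees a matroid on $d$ arms only through an independence oracle can attain the optimal regret coefficient with $O(d^2\log d)$ expected queries over an infinite run. The known lower bound is $\Omega(d\log d)$. For Bernoulli rewards with ties allowed, we show that the upper bound is nearly tight, even if optimal regret is abandoned. At balanced rank $r$, every feasible policy with $o(T)$ regret on all instances makes $\Omega(d^2/\log d)$ expected queries on some instance. With at most $L$ distinct means and $\log d\ll L\ll d/\log d$, the worst-case cost of sublinear regret is $(1+o(1))(d-r)L$. A rank oracle lowers this cost to $O(d\log d)$. We also count queries only on instances with a unique optimum and a constant gap. There, at $d=2r$, the cost of the optimal coefficient lies between $d^{4/3}$ and $d^{3/2}$, up to logarithmic factors.

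## 1 INTRODUCTION

In a stochastic *matroid semi-bandit*, each round selects a basis and reveals the rewards of its arms (Kveton et al., 2014). For a known matroid, the best logarithmic regret coefficient $C^\star(\mu)$ is explicit (Talebi & Proutière, 2016). Nguyen & Dam (2026) hide the matroid behind an independence oracle. Their algorithm ECR-KL attains $C^\star(\mu)$ with finitely many expected queries. At balanced rank ($r,d-r=\Theta(d)$), they show that $\Theta(d\log d)$ queries are optimal when the means are promised to be distinct. Without that promise, they leave a factor-$d$ gap between $\Omega(d\log d)$ and $O(d^2\log d)$. We ask how much of ECR-KL's query cost can be removed.

There are two reasons to expect large savings. ECR-KL rebuilds its stored structure whenever a new difference between means becomes visible, and successive builds might share most of their work. The known lower bound also relies on exactly optimal sampling rates, so a weaker regret target might be much cheaper. We show that, in the worst case, these two ideas together save at most a factor $O(\log^2 d)$.

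**Contributions.**

- **Nearly quadratic lower bound.** At balanced rank, sublinear regret on all instances requires $\Omega(d^2/\log d)$ expected queries on some instance (Theorem 1).
- **Sharp cost of a mean level.** A uniformly efficient policy uses $(d-r)(L-1)+O(d\log d)$ expected queries without knowing $L$ (Theorem 2). At balanced rank, the leading constant is optimal for $\log d\ll L\ll d/\log d$ (Corollary 1).
- **Separated instances.** At $d=2r$, attaining $C^\star$ at every unique optimum requires $\widetilde\Omega(d^{4/3})$ queries even on instances with gap at least $1/4$ (Theorem 3). A different implementation of ECR-KL uses $\widetilde O(d^{3/2})$ on those instances (Theorem 4).

Table 1: Worst-case expected independence queries at $d=2r$. Definition 1 gives the two regret requirements.

| Regret | Instances counted | Lower bound | Upper bound |
|---|---|---|---|
| Exact (Nguyen & Dam) | All | $\Omega(d\log d)$ | $O(d^2\log d)$ |
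| Consistent | All | $\Omega(d^2/\log d)$ | $O(d^2)$ |
| Consistent | At most $L$ levels, $\log d\ll L\ll d/\log d$ | $(1-o(1))(d-r)L$ | $(1+o(1))(d-r)L$ |
| Exact | Gap at least $1/4$ | $\Omega(d^{4/3}/\log^{1/3}d)$ | $O(d^{3/2}\sqrt{\log d})$ |

## 2 Model and regret benchmark

**Interaction.** We use the model of Nguyen & Dam (2026). An instance is a loopless rank-$r$ matroid $\mathcal M$ on $E=[d]$ and a vector $\mu\in(0,1)^d$ of independent Bernoulli arms. Here $1\le r<d$, and we put $q=d-r$. The learner knows $d$ and $r$. Before each round it may ask finitely many independence queries. All policies are *feasible*: they play a basis almost surely in every round of every instance.

Let $Q_T$ count queries through round $T$, and let $Q_\infty=\sup_TQ_T$. Let $N_i(T)$ count plays of arm $i$, let $R_\mu(T)$ be the expected pseudo-regret, and let $L$ be the number of distinct means. Logarithms are natural.

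**Benchmark.** By the greedy algorithm, the optimal value is
$$\mu^\star=\int_0^1\operatorname{rk}\{i:\mu_i>x\}\,dx. \tag{1}$$
For a basis $B$ and $i\notin B$, let $\Gamma_B(i)$ be the set of $j\in B$ for which $B-j+i$ is a basis. Suppose the optimal basis $B^\star$ is unique. An outside arm $i$ has *threshold* $m_i=\min_{j\in\Gamma_{B^\star}(i)}\mu_j$ and loss $\Delta_i=m_i-\mu_i$. The *gap* is $\Delta=\min_{i\notin B^\star}\Delta_i$. With $\mathrm{kl}$ the Bernoulli divergence,
$$C^\star(\mu)=\sum_{i\notin B^\star}\frac{\Delta_i}{\mathrm{kl}(\mu_i,m_i)},\qquad R_\mu(T)\ge\sum_{i\notin B^\star}\Delta_i\,\mathbb EN_i(T). \tag{2}$$
The inequality holds for every policy (Nguyen & Dam, 2026, Appendix C).

**Definition 1.** A policy is *consistent* if $R_\mu(T)=o(T)$ on every instance. It is *uniformly efficient* if $R_\mu(T)=o(T^a)$ on every instance for every $a>0$. It is *exact* if it is uniformly efficient and $R_\mu(T)/\log T\to C^\star(\mu)$ on every instance with a unique optimum.

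Exactness is the hypothesis of the earlier lower bound (Nguyen & Dam, 2026, Theorem 5.1).

**Real representations.** We use two standard facts. Vectors with algebraically independent nonzero entries are linearly independent exactly when they can be matched to distinct coordinates in their supports. A sufficiently small perturbation of finitely many vectors preserves every independent set.

## 3 Ties force online certification

We realize all runs on one probability space. Let $\omega$ consist of the policy's seed and independent uniform variables $\xi_{n,i}$. Arm $i$ pays $\mathbf 1\{\xi_{n,i}\le\mu_i\}$ in round $n$. A run *refutes* a matroid $\mathcal M'$ when it receives an answer that $\mathcal M'$ would not give.

**Definition 2.** A loopless rank-$r$ matroid $\mathcal M'$ on $E$ is a *value rival* of $(\mathcal M,\mu)$ if its optimal value at $\mu$ is larger. It is a *rate rival* if both matroids have the same unique optimal basis and some outside arm has a smaller threshold in $\mathcal M'$.

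Below, "rival" means value rival when the policy is assumed consistent, and rate rival when it is assumed exact.

**Lemma 1 (Refutation).** *The run on $(\mathcal M,\mu)$ almost surely refutes every rival.*

Fix $\nu\in[1/4,3/4]^d$ and $k\ge1$. An *input* is a loopless rank-$r$ matroid $\mathcal M$ with disjoint nonempty sets $C_1,\dots,C_k\subseteq E$. Given *scales* $1/8\ge\epsilon_1>\dots>\epsilon_k>0$, put
$$\mu^t=\nu-\sum_{j\le t}\epsilon_j\mathbf 1_{C_j}.$$
An *online procedure* is a deterministic decision tree that works in $k$ stages. In stage $t$ it is told $C_t$ and then queries $\mathcal M$. It *succeeds* if, for every $t$, it has refuted all rivals of $(\mathcal M,\mu^t)$ by the end of stage $t$.

**Lemma 2 (Online reduction).** *Fix a distribution on inputs. Suppose that, for all scales, every online procedure has probability at most $\beta$ of succeeding with fewer than $N$ queries. Then, for every policy of the corresponding type and every $\delta>0$, there are scales, an input in the support, and a finite $T$ such that on $(\mathcal M,\mu^k)$,*
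$$\mathbb P(Q_T\ge N)\ge1-\beta-\delta.$$

The idea is to make $\epsilon_{t+1}$ so small that the policy completes its work for $\mu^t$ before the next difference affects any reward. Appendix A proves both lemmas.

## 4 Structural queries for sublinear regret

**Theorem 1 (Consistency lower bound).** *Let $s=\lceil8(d/r)\log d\rceil$, and let $k\ge1$ be an integer with $ks\le q$. For every consistent policy there is an instance with $k+1$ mean levels on which*
$$\mathbb P\big(Q_\infty\ge k(q-ks)\big)\ge1-2/d.$$
*At balanced rank, $k=\lfloor q/(2s)\rfloor$ gives $\mathbb EQ_\infty=\Omega(d^2/\log d)$.*

Take $\nu\equiv1/2$ and $S_0=E$. Let $C_t$ be a uniformly random $s$-subset of $S_{t-1}$, and put $S_t=S_{t-1}\setminus C_t$. The hypothesis gives $k\le r/2$ and $|S_k|\ge r$. In particular, $\mu^k$ has $k+1$ levels.

Let $V_t$ be the span of the first $r-t$ coordinate vectors of $\mathbb R^r$. Give arm $e$ a vector $v_e\in V_t$, where $t$ is the largest index with $e\in S_t$. Choose all permitted entries algebraically independent. By Hall's theorem, the resulting matroid $\mathcal M$ satisfies
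$$D\text{ is independent}\iff|D\cap S_t|\le r-t\quad(0\le t\le k). \tag{3}$$
One arm from each $C_j$ with $j>t$, together with $r-k$ arms of $S_k$, is independent. Thus $\operatorname{rk}(S_t)=r-t$, and $\mathcal M$ is loopless of rank $r$. The linear relations among the vectors of $S_t$ form a space of dimension
$$q_t=|S_t|-(r-t)=q-t(s-1)\ge q-ks.$$
The *depth* of a dependent set is the least $t$ at which Equation 3 fails.

**Lemma 3 (Certifying a rank drop).** *Let $1\le t\le k$. If fewer than $q_t$ queries are dependent with depth at least $t$, some value rival of $(\mathcal M,\mu^t)$ is unrefuted.*

*Proof.* Each such query $D$ contains a dependent subset of $S_t$. Choose a nonzero relation $\lambda_D$ supported on $D\cap S_t$. These relations span a proper subspace of the relation space $\Lambda$ of $S_t$. Hence some $\phi\in\mathbb R^{S_t}$ is orthogonal to every $\lambda_D$ but not to $\Lambda$.

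Let $u$ be the coordinate vector in $V_{t-1}\setminus V_t$. For $e\in S_t$, replace $v_e$ by $v_e+z\phi_eu$, where $z>0$ is small enough to preserve all independent sets.

For $j<t$, the vectors of $S_j$ still lie in $V_j$, so queries of depth below $t$ stay dependent. The other dependent queries keep their relations $\lambda_D$. The new matroid therefore agrees with every answer and is loopless of rank $r$.

The relation space of $S_t$ is now $\Lambda\cap\phi^\perp$, so its rank has increased. No rank has decreased, and $S_t$ is the top level of $\mu^t$. By Equation 1, the optimal value has increased. □

A query of large depth could serve many stages, but such queries are hard to find in advance. Call a query made in stage $t$ *early* if it is dependent with depth greater than $t$.

**Lemma 4 (No early queries).** *An online procedure limited to $d^2$ queries makes an early query with probability at most $1/d$.*

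*Proof.* Consider a modified run that answers queries in stage $t$ using only constraints $0,\dots,t$ of Equation 3. The real and modified runs ask the same queries up to and including the first early one. It suffices to analyze the modified run.

Fix $h\le d^2$ and $j\le k$. The sets $C_1,\dots,C_{j-1}$ determine whether the $h$th query occurs before stage $j$. If it does, they also determine the queried set $D$. Depth $j$ requires
$$|D\cap S_{j-1}|\le r-j+1\le|D\cap S_j|.$$
Thus $D\cap S_{j-1}$ has $r-j+1\ge r/2$ elements and is disjoint from $C_j$. The conditional probability is at most $(1-r/(2d))^s\le d^{-4}$. Sum over $h$ and $j$. □

*Proof of Theorem 1.* Put $N=k(q-ks)<d^2$. Stopping a procedure after $d^2$ queries does not affect whether it succeeds with fewer than $N$. If no query is early, then no dependent query of depth at least $t$ occurs before stage $t$. By Lemma 3, success then requires $q_t$ queries in stage $t$, and hence at least $N$ in total. By Lemma 4, we may apply Lemma 2 with $\beta=\delta=1/d$. □

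The charge of one query per outside arm per level can be matched.

**Theorem 2 (Matching policy).** *At every rank, there is a uniformly efficient policy that is not given $L$ and satisfies, on every instance,*
$$\mathbb EQ_\infty\le q(L-1)+O(d\log d).$$
*With a rank oracle, it can be implemented with $O(d\log d)$ expected queries. The implied constants are absolute.*

*Proof sketch.* The policy explores with one fixed family of bases and maintains a basis that spans each discovered upper level set. A new level set requires at most $q$ queries to find the arms that enter. Finding the arms that leave costs $O(d\log d)$ over the whole run. A rank oracle finds the entering arms equally cheaply. Appendix B gives the proof. □

**Corollary 1.** *At balanced rank, suppose $L/\log d\to\infty$ and $L\log d/d\to0$. Over consistent policies, the optimal worst-case value of $\mathbb EQ_\infty$ on instances with at most $L$ levels is $(1+o(1))qL$. The same holds over uniformly efficient policies.*

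*Proof.* Apply Theorem 2, and Theorem 1 with $k=L-1$, for which $ks=o(q)$. □

**Role of ties.** Lemma 2 concerns a finite horizon, where probabilities are continuous in $\mu$. The bound $\Omega(d^2/\log d)$ therefore also holds at a nearby vector with pairwise distinct means. It is the obligation to handle ties that creates the cost. The $O(d\log d)$ policy of Nguyen & Dam (2026) has no such obligation.

## 5 Separated instances

The construction above has many nearly optimal bases. We now keep the requirement of exactness but count queries only on instances with a large gap. Their optimal basis is easy to find. Ties inside that basis can still hide the thresholds.

**Theorem 3 (Lower bound at constant gap).** *Let $d=2r$ be sufficiently large. Every exact policy has an instance with a unique optimum and $\Delta\ge1/4$ on which*
$$\mathbb EQ_\infty\ge c\,d^{4/3}/\log^{1/3}d,$$
*where $c>0$ is an absolute constant.*

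*Proof sketch.* Give the outside arms sparse random removal sets, and lower one random basis arm in each stage. Most thresholds do not change, but the learner must certify this. A dimension count requires $\Omega(d)$ dependent queries that constrain the lowered coordinate. Queries that constrain many coordinates can be found for only a minority of outside arms. The other queries rarely constrain the next coordinate. Appendix C gives the proof. □

**Theorem 4 (Cheaper builds for ECR-KL).** *At every rank, ECR-KL with randomly relabeled arms has an implementation that is exact and, on every instance with a unique optimum, satisfies*
$$\mathbb EQ_\infty=O\big(d^{3/2}\sqrt{\log d}+d\log d\,\log(1/\Delta)\big).$$
*It is not given $\Delta$, and it retains ECR-KL's regret guarantee at nonunique optima.*

*Proof sketch.* Apart from estimation errors, the basis is fixed after $O(1+\log(1/\Delta))$ builds. We then learn the removal sets of about $\sqrt{d\log d}$ random outside arms. A basis element that avoids these sets has few exchanges, which can all be listed. Lowering any other element separates a sampled arm from the arms that stay behind, which limits the number of wasted tests. Appendix D gives the proof. □

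## 6 Relation to prior work

Nguyen & Dam (2026) supply the model, ECR-KL, and the closest bounds. The observation that exactness fixes the sampling rates is theirs and rests on Lai & Robbins (1985). We use it in Lemma 1. Their lower bound counts the $O(d\log d)$ bits that describe the thresholds, whereas ours count the dependent sets needed to certify them. Delage & Gaudel (2025) and Kim et al. (2025) bound oracle use as a function of the horizon.

Forcing repeated revisions by ever smaller perturbations is familiar from learning in the limit (Kelly & Mayo-Wilson, 2010). Hiding a random set of low rank is a standard device in oracle lower bounds (Karp et al., 1988; Svitkina & Fleischer, 2011). Banihashem et al. (2026) use it in a model that charges each query by its size. Our queries have unit cost. For comparison, finding the components of a matroid takes $\Theta(d\log d)$ such queries (Aprile & Ronco, 2026).

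Blikstad et al. (2023) maintain a basis under deletions with a dynamic rank oracle. Our algorithms use binary search for exchanges (Chakrabarty et al., 2019). Appendix D adapts the sampled heavy–light distinction of Blikstad et al. (2021). The exponent $3/2$ also arises in the related Boolean matrix problem of Chakraborty et al. (2018).

## 7 Limitations and conclusion

For unrestricted $L$ at balanced rank, the cost of consistency remains between $d^2/\log d$ and $d^2$. On separated instances we do not determine the exponent between $4/3$ and $3/2$. The hard means depend on the policy and may differ by extremely small amounts. The lower bounds therefore concern lifetime counts, and they do not cover policies allowed to fail forever with a small probability. Theorem 2 does not attain $C^\star$, and Theorem 4 gives up ECR-KL's $O(d)$ memory bound.

Within this model, ECR-KL's worst-case query bound at balanced rank can be improved by at most a factor $O(\log^2d)$, whatever sublinear regret target is chosen. A constant gap permits a polynomial saving, but exact policies still need polynomially more than $d\log d$ queries.

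## A ONLINE CERTIFICATION

*Proof of Lemma 1.* Let $F$ be the event that the run on $(\mathcal M,\mu)$ never refutes $\mathcal M'$. On $F$, it coincides with the run on $(\mathcal M',\mu)$.

*Value rivals.* On $F$, every action played on $\mathcal M'$ is a basis of $\mathcal M$. Each such action loses at least the positive difference between the optimal values. Consistency on $(\mathcal M',\mu)$ forces $\mathbb P(F)=0$.

*Rate rivals.* We claim that, on any instance with a unique optimum, an exact policy satisfies
$$N_i(T)/\log T\longrightarrow\theta_i:=1/\mathrm{kl}(\mu_i,m_i)\quad\text{in probability}\qquad(i\notin B^\star). \tag{4}$$
For some arm, these limits differ between $\mathcal M$ and a rate rival. The counts agree on $F$, so the claim gives $\mathbb P(F)=0$.

To prove it, fix $0<x<\theta_i$. Choose $u\in(m_i,1)$ and $c$ with $x\,\mathrm{kl}(\mu_i,u)<c<1$. Let $\mu'$ raise $\mu_i$ to $u$, and let $A=\{N_i(T)\le x\log T\}$. Under $\mu'$, every basis that omits $i$ loses at least $u-m_i$. Uniform efficiency and Markov's inequality give $\mathbb P_{\mu'}(A)=o(T^{-c})$.

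Consider the log-likelihood ratio of $\mu$ to $\mu'$ on the first $n$ observations of arm $i$. By the strong law, its maximum over $n\le x\log T$ exceeds $c\log T$ with vanishing $\mathbb P_\mu$-probability. A change of measure gives
$$\mathbb P_\mu(A)\le T^c\,\mathbb P_{\mu'}(A)+o(1)=o(1).$$
Thus the bounded shortfall $(\theta_i-N_i(T)/\log T)_+$ has vanishing expectation. Equation 2 and exactness give
$$\limsup_T\sum_{i\notin B^\star}\Delta_i\,\mathbb E[N_i(T)/\log T-\theta_i]\le0.$$
Every $\Delta_i$ is positive, so each expected excess vanishes too. This proves Equation 4. □

*Proof of Lemma 2.* Set $T_0=0$ and $\epsilon_1=1/8$, and suppose $\epsilon_1,\dots,\epsilon_t$ have been chosen. There are finitely many inputs and matroids. By Lemma 1, some $T_t>T_{t-1}$ has the following property: for every input, the run on $(\mathcal M,\mu^t)$ refutes all rivals by round $T_t$ with probability at least $1-\delta/(2k)$. Put
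$$\epsilon_{t+1}=\min\{\epsilon_t/2,\ \delta/(2kdT_t)\}.$$

Let $G$ be the event that $\xi_{n,i}\notin(\nu_i-\epsilon_{t+1},\nu_i]$ for all $t<k$, $n\le T_t$ and $i\in E$. It depends only on $\omega$ and has probability at least $1-\delta/2$. On $G$, the vectors $\mu^t,\dots,\mu^k$ generate the same rewards through round $T_t$.

For $\omega\in G$, define an online procedure as follows. In stage $t$, it simulates rounds $T_{t-1}+1,\dots,T_t$ of the policy with rewards generated from $\mu^t$. This uses only $C_1,\dots,C_t$. For other $\omega$, the procedure makes no queries.

On $G$, the first $t$ stages reproduce the run on $(\mathcal M,\mu^t)$ through round $T_t$. So, for each input, with probability at least $1-\delta$ the procedure succeeds and its query count equals $Q_{T_k}$ on $(\mathcal M,\mu^k)$. Draw the input independently of $\omega$. The hypothesis gives $\mathbb P(Q_{T_k}<N)\le\beta+\delta$ on average, and hence for some input. □

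## B PROOF OF THEOREM 2

Call a basis $B$ *tight* on $U$ if $|B\cap U|=\operatorname{rk}(U)$. By Equation 1, a basis that is tight on all upper level sets of $\mu$ is optimal.

**Lemma B.1 (Maintaining a chain).** *Suppose $m$ distinct nonempty proper subsets of $E$ form a chain and arrive in any order. Starting from a known basis, one can maintain a basis tight on all received sets using $qm+O(d\log d)$ independence queries, or $O(d\log d)$ rank queries.*

*Proof.* When $U$ arrives, let $U^-\subsetneq U\subsetneq U^+$ be its neighbors among $\varnothing$, $E$ and the earlier sets. Put $X=U\setminus U^-$, $Y=U^+\setminus U$, $n=|X|+|Y|$ and $a=\min\{|X|,|Y|\}$.

First extend $B\cap U$ greedily by a set $J\subseteq X\setminus B$. This takes at most $q$ queries. The result spans $U$, because $B$ is tight on $U^-$.

Next continue the greedy scan through $B\cap Y$. Since $B\cap U^+$ is a basis of $U^+$, this scan rejects exactly $|J|$ elements and ends with another basis of $U^+$. In particular, $|J|\le a$. Substituting it for $B\cap U^+$ gives a basis of $\mathcal M$ that is tight on $U$ and on all earlier sets.

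To implement the second scan, cut its list into at most $a$ pieces of length at most $\lceil n/a\rceil$. One query tests whether the rest of a piece can be accepted whole. If it cannot, binary search finds the next rejection. Since $n\ge2a$, the cost is
$$O\big(a\log(2n/a)\big)=O\Big(\log\binom na\Big).$$
The product of these binomial coefficients over all arrivals is a multinomial coefficient, so it is at most $d!$. All second scans together cost $O(d\log d)$.

With a rank oracle, one query tests whether the current set spans the rest of a piece, and binary search finds the next acceptance. The first scan makes at most $a$ acceptances, so it then obeys the same bound. □

**Policy.** Find a basis and, by binary search, one feasible exchange for each outside arm. This costs $O(d\log d)$ queries and gives $q+1$ bases that cover $E$. Start with an empty stored chain. In phase $j=1,2,\dots$:

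1. Play the cover $n_j=\lceil j^2(j+\log(2d^2))\rceil$ times. Let $x_i$ average $n_j$ of these fresh observations of arm $i$.
2. Call a nonempty proper set $U$ a *cut* if $\min_{i\in U}x_i-\max_{i\notin U}x_i>2/j$. The cuts form a chain. If their union with the stored chain is not a chain, *restart* by emptying the stored chain.
3. Insert the cuts that are not yet stored, using Lemma B.1. Play the resulting basis for $2^j$ rounds.

Call phase $j$ *bad* if some $|x_i-\mu_i|>1/j$. By Hoeffding's inequality, this has probability at most $e^{-2j}/d$. The number $H$ of bad phases therefore has $\mathbb EH\le1/d$.

**Query count.** In a good phase, each cut is one of the $L-1$ nontrivial upper level sets. If $H=0$, there is no restart and there are at most $L-1$ insertions.

In general, a restart involves two incomparable cuts, at least one from a bad phase. A bad phase can be charged by at most two restarts: one in that phase, and the next one. Each stretch between restarts has at most $d-1$ insertions and costs $O(d^2)$. Hence
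$$Q_\infty\le q(L-1)+O(d\log d)+O(d^2)H.$$
With a rank oracle, the bound is $O(d\log d)(1+2H)$. Taking expectations proves both claims.

**Regret.** Once $4/j$ is below every positive difference of means, a good phase finds every nontrivial upper level set and exploits an optimal basis. Exploitation thus contributes at most $O_\mu(1)+r\sum_j2^je^{-2j}<\infty$. Only $O(\log T)$ phases begin by round $T$, so exploration contributes $O_d(\log^4T)$. □

## C PROOF OF THEOREM 3

For large $r$, set
$$k=\Big\lfloor\tfrac1{30}(r/\log r)^{1/3}\Big\rfloor,\quad p=\frac1{8k},\quad h=\lceil24k\log r\rceil,\quad W=128kh,\quad N=\frac{kr}4.$$

**Inputs.** Split $E$ into sets $B$ and $O$ of size $r$. Represent $B$ by the coordinate vectors, and fix $b_0\in B$. For each $e\in O$, let $\Gamma_e$ contain $b_0$ and, independently with probability $p$, each other element of $B$. Give $e$ a vector with support $\Gamma_e$, with all these entries algebraically independent. The matroid is loopless, and $\Gamma_B(e)=\Gamma_e$.

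Let $\nu$ equal $3/4$ on $B$ and $1/4$ on $O$. Independently of the matroid, draw distinct uniform elements $c_1,\dots,c_k$ of $B-b_0$, and put $C_t=\{c_t\}$. Under each $\mu^t$, the set $B$ is the unique optimum, with gap at least $3/8$, in any loopless matroid that has $B$ as a basis.

Fix an online procedure and truncate it to at most $N$ queries. We bound its probability of succeeding with fewer than $N$.

**Dependent queries.** A set $D$ is dependent exactly when the vectors of $D\cap O$ are dependent on the coordinates $B\setminus D$. Write $\Gamma(J)=\bigcup_{e\in J}\Gamma_e$. Hall's theorem then gives a set $J_D\subseteq D\cap O$ with $|\Gamma(J_D)\setminus D|<|J_D|$. Put
$$Z_D=B\setminus\big(D\cup\Gamma(J_D)\big),$$
and let $\lambda_D$ be a nonzero relation among the vectors of $J_D$ on $B\setminus D$. Fix these choices as functions of $\mathcal M$ and $D$. Call $D$ *wide* if $|Z_D|>W$, and *narrow* otherwise.

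Suppose we add $z\phi_e$ to coordinate $c_t$ of each $e\in O$. If $c_t\notin Z_D$, the vectors of $J_D$ still use fewer than $|J_D|$ coordinates of $B\setminus D$. If $\lambda_D\cdot\phi=0$, their relation survives. Therefore
$$D\text{ stays dependent whenever }c_t\notin Z_D\text{ or }\lambda_D\cdot\phi=0. \tag{5}$$

**Four events.** Call $e\in O$ *alive* if $\Gamma_e$ avoids $c_1,\dots,c_k$. Call it *exposed* if some query $D$ of the run has $|B\setminus D|>W$ and $|\Gamma_e\setminus D|<h$.

(i) *At least $3r/4$ arms are alive.* Given the $c_t$, arms fail to be alive independently, each with probability at most $pk=1/8$. So (i) holds with probability $1-o(1)$.

(ii) *There are no $h$-sets $J\subseteq O$ and $Z\subseteq B$ with $\Gamma(J)\cap Z=\varnothing$.* Since $ph\ge3\log r$, the failure probability is at most $r^{2h}e^{-ph^2}\le r^{-h}$.

(iii) *At most $r/4$ arms are exposed.* Condition on the $c_t$. The procedure is then a binary tree with at most $2^N$ leaves. For a fixed $D$ with $|B\setminus D|>W$, the count $|\Gamma_e\setminus D|$ dominates a binomial variable of mean $pW=16h$. By Chernoff's bound, it is below $h$ with probability at most $e^{-2h}$. The fixed list of queries leading to one leaf thus exposes arms independently, each with probability at most $Ne^{-2h}\le e^{-h}$. A union bound over leaves and subsets of $O$ bounds the failure probability by $2^{N+r}e^{-hr/4}=o(1)$.

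(iv) *$\sum_tY_t\le N$*, where $Y_t$ counts narrow dependent queries made before stage $t$ with $c_t\in Z_D$. Given $\mathcal M,c_1,\dots,c_{t-1}$, the earlier queries are fixed and $c_t$ is uniform on at least $r/2$ elements. So $\mathbb EY_t\le2NW/r$. By Markov's inequality and $h\le25k\log r$, the failure probability is at most
$$2kW/r\le6400\,k^3\log r/r<1/4.$$

**Cost of success.** Assume all four events hold. A wide query has $|J_D|<h$ by (ii). Every $e\in J_D$ then has $|\Gamma_e\setminus D|<h$ and is exposed. By (i) and (iii), the set $O'$ of alive, unexposed arms has size at least $r/2$.

Suppose stage $t$ makes fewer than $r/2-Y_t$ queries. Then some nonzero $\phi$ supported on $O'$ is orthogonal to $\lambda_D$ for every dependent query of stage $t$ and every query counted by $Y_t$. It is also orthogonal to the relation of every wide query, since their supports are disjoint.

Perturb coordinate $c_t$ by $z\phi$, for small $z>0$. Independent sets stay independent. By Equation 5, every dependent answer through stage $t$ is preserved. An arm with $\phi_e\ne0$ is alive, so its threshold was $3/4$. It can now replace $c_t$, so its threshold is smaller. The new matroid is an unrefuted rate rival.

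Success therefore requires at least $kr/2-\sum_tY_t\ge N$ queries. For large $r$, Lemma 2 applies with $\beta=3/8$ and $\delta=1/8$, and gives $\mathbb EQ_\infty\ge N/2$. □

## D PROOF OF THEOREM 4

### D.1 Maintaining partners

Fix a basis $B$, and write $\Gamma_i=\Gamma_B(i)$. Consider an ordered partition of $B$ and a priority order that lists its blocks consecutively. The *partner* of $i\notin B$ is the last element of $\Gamma_i$ in this priority. A *split* replaces a block $C$ by consecutive nonempty blocks $C^+,C^-$, in this order, and keeps the old priority inside each.

**Lemma D.1.** *Given the initial partners, a randomized procedure maintains all partners without error. On any fixed sequence of splits that causes $P$ partner changes, it uses $O(d^{3/2}\sqrt{\log d}+P\log d)$ expected queries.*

*Proof.* For $X\subseteq B$, the set $(B\setminus X)+i$ is independent exactly when $\Gamma_i$ meets $X$. Binary search therefore lists $\Gamma_i\cap X$ with $1+O(|\Gamma_i\cap X|\log d)$ queries.

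Sample each outside arm independently with probability $p=\sqrt{(\log d)/d}$, and call the sample $R$. Learn $\Gamma_i$ for all $i\in R$, using $r|R|$ queries. An outside arm is *attached* to the block of its partner. An element $b$ is *light* if no sampled arm $i$ attached to its block has $b\in\Gamma_i$. Arms attached to a new block were attached to its parent, so light elements stay light.

*Procedure.* For each arm $i$, we keep the intersection of $\Gamma_i$ with the light elements of its block. Initially and after each split, we list this intersection on the newly light elements of that block, if there are any.

When $C$ splits, an arm whose partner lies in $C^-$ keeps it. For any other arm $i$ attached to $C$, we decide whether $\Gamma_i$ meets $C^-$. The answer is stored if all of $C^-$ was light before the split. Otherwise we use one query. A positive answer is a partner change, and binary search finds the new partner with $O(\log d)$ queries. A negative answer leaves the partner unchanged.

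*Tests.* Let $R_i$ be the set of sampled arms attached to the same block as $i$. It can only shrink. If a query about $C^-$ is negative, then $C^-$ contained an element that was not light. So a member of $R_i$ moves to $C^-$, while $i$ stays in $C^+$. Likewise, if a split creates a light element in the new block of $i$, a member of $R_i$ has moved to the other block. Negative tests and listing calls thus number at most $q(2|R|+1)$.

*Listed elements.* Fix $b\in B$. Let $A_b$ be the set of arms $i$ attached to the block of $b$ with $b\in\Gamma_i$. These sets form a decreasing sequence that does not depend on $R$. The element $b$ is listed only when $A_b$ first avoids $R$, and it is then found $|A_b|$ times. This count is at least $x$ only if the last set of size at least $x$ in the sequence avoids $R$. That event has probability at most $(1-p)^x$, so the expected count is at most $1/p$.

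The expected total is $O(d^2p+d+d(\log d)/p+P\log d)$, as required. □

### D.2 Properties of ECR-KL

We use the following from Nguyen & Dam (2026, Section 3, Theorem 4.1 and Lemma D.3).

(a) ECR-KL keeps an ordered partition of $E$, initially one block, and a compatible priority, initially the label order. It queries the oracle only in *builds*. A build returns the greedy basis for the priority and all partners, using $O(d\log d)$ queries.

(b) Each build starts an episode with fresh estimates $\hat\mu_i$. At age $\ell$ they use $1\le n_i\le\ell$ samples and have radii $\rho_i=\sqrt{\log(32d^2\ell^6)/(2n_i)}$. The episode ends when a tested pair, with $b$ before $a$ in the priority, satisfies
$$2g:=\hat\mu_a-\hat\mu_b>2(\rho_a+\rho_b).$$

(c) With $w=g/(4d)$, the algorithm then averages $m=\lceil\log(16d^2)/(2w^2)\rceil$ fresh samples of each arm into $x_i$. If $a$ and $b$ lie in different blocks, it *resets* the partition to one block. It divides each block into the overlap components of the intervals $[x_i-w,x_i+w]$, in decreasing order, keeping the old priority inside each. A new build follows.

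(d) ECR-KL is uniformly efficient and attains the known-matroid coefficient on every instance. Its number $K$ of builds satisfies $\mathbb EK\le2d$ and $\mathbb P(K\ge n)\le2e^{-n/(11d)}$.

### D.3 Implementation and query count

Relabel the arms uniformly at random, so that the initial priority $\pi$ is uniform. After each ordinary build, check whether every outside arm lies in a later block than its partner. Once this holds, every outside arm is spanned by basis elements in earlier blocks. Refinement then cannot change the greedy basis.

From that point on, answer builds with Lemma D.1, treating each refinement as a sequence of splits. After any reset, use ordinary builds forever. Every build returns the same result as in ECR-KL. Hence the regret guarantee in (d) is retained, and the sequence of splits is independent of the sample $R$.

**Irregular runs.** Call a run *regular* if it has no reset and arms in earlier blocks always have strictly larger means than arms in later blocks. The first violation requires one of two errors in some episode:

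- $|\hat\mu_i-\mu_i|>2\rho_i$ for some arm, or
- $x_i-x_j>2w$ for some pair with $\mu_i\le\mu_j$.

Conditional on the history at the build, Hoeffding's inequality bounds their total probability by
$$\sum_{\ell\ge1}2d\ell\,(32d^2\ell^6)^{-4}+d^2(16d^2)^{-2}\le d^{-2}.$$
Summing over reached builds gives $\mathbb P(\text{irregular})\le\mathbb EK/d^2\le2/d$. By (d),
$$\mathbb E[K\mathbf 1\{\text{irregular}\}]\le\sum_{n\ge1}\min\{2/d,\ 2e^{-n/(11d)}\}=O(\log d). \tag{6}$$

**Ordinary builds.** Call an episode *accurate* if all its errors $|\hat\mu_i-\mu_i|$ are at most $\rho_i$ and all its errors $|x_i-\mu_i|$ are at most $w$. By the same union bounds, this fails with conditional probability at most $1/(4d)$. The number $H$ of inaccurate episodes thus has $\mathbb EH\le1/2$.

On a regular run, let $D$ be the largest difference of means within a block. It starts below one and never increases. An accurate episode that ends has $g<\mu_a-\mu_b\le D$. Its refinement leaves blocks of diameter at most $2dw=g/2$, so it at least halves $D$. After at most $H+\lceil\log_2(1/\Delta)\rceil$ refinements, $D<\Delta$.

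At that point each $i\notin B^\star$ lies in a later block than all of $\Gamma_{B^\star}(i)$. Greedy returns $B^\star$ and the check succeeds. Together with Equation 6, this bounds the expected number of ordinary builds by $O(\log d+\log(1/\Delta))$.

**Partner changes.** If the check succeeds on a regular run, every feasible exchange loses reward, so the stored basis is $B^\star$. For each outside arm $i$, fix a listing of $\Gamma_{B^\star}(i)$ by increasing mean, independently of $\pi$. The last block that meets this set contains an initial segment of the list, and this segment only shrinks.

The priority inside each block agrees with $\pi$, so the partner is the $\pi$-last element of the segment. Every partner is therefore a record of $\pi$ along the list, and a lost partner never returns. A uniform order has at most $1+\log d$ records in expectation. On every run $P\le d^2$, so
$$\mathbb EP\le q(1+\log d)+d^2\cdot2/d=O(d\log d).$$

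Adding the cost of ordinary builds to that of Lemma D.1 gives
$$\mathbb EQ_\infty=O\big(d^{3/2}\sqrt{\log d}+d\log^2d+d\log d\,\log(1/\Delta)\big).$$
The first term absorbs the second, which proves Theorem 4. □
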